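\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\newcommand{\lo}{\underline{\psi}}
\newcommand{\up}{\overline{\psi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{mainA}{Main Result A}
\newtheorem*{mainB}{Main Result B}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\usepackage[hidelinks]{hyperref}

\title[Equilibrium sets of supermodular games]{Equilibrium sets of scalar and of strictly supermodular games, and the number of strict equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider supermodular games with Euclidean strategies, a compact sublattice of feasible profiles, and payoffs upper semicontinuous in the player's own strategy. The possible sets of pure Nash equilibria are characterized in two cases: scalar strategies with any set of players, and strictly increasing differences with finitely many players. For strategies in grids of side $k$ and of fixed dimensions, the order of growth in $k$ of the maximal number of strict equilibria is determined. For $n\ge5$ players with scalar strategies it is $k^{n-3}$.
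\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
This paper studies which sets can be the set of pure Nash equilibria of a supermodular game, and how large these sets can be. Throughout, $N$ is a nonempty set of players, player $i$ chooses a strategy in a compact sublattice $S_i$ of $\R^{d_i}$, and the feasible profiles form a compact sublattice $S$ of $\prod_iS_i$. As in \cite{Top98,Yu24a}, the set $S$ may be smaller than the product, so that the players share a constraint. Each payoff is upper semicontinuous in the player's own strategy (see Definition \ref{df:game}).

For finite $N$, Topkis \cite{Top79} proved that least and greatest equilibria exist. Following a result of Vives \cite{Viv90}, Zhou \cite{Zho94} established the basic structure theorem.

\begin{ft}[Zhou]\label{ft:zhou}
If $N$ is finite and $S=\prod_iS_i$, then the equilibria of a supermodular game form a nonempty complete lattice.
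\end{ft}

Shared constraints are treated in \cite[Theorem 4.2.1]{Top98} and by Yu \cite{Yu24a}, who also considers infinitely many players. Other recent work weakens the hypotheses on payoffs, best responses or strategy sets \cite{CKK19,Yu24b,Yu24c}. We ask instead for the strongest possible conclusion.

For increasing maps, nothing can be added to Tarski's theorem. If a nonempty subset $E$ of a complete lattice is itself a complete lattice, then it is the set of fixed points of $x\mapsto\sup_E\{e\in E:e\le x\}$. This construction does not apply to games, because a best response must be feasible and cannot depend on the player's own strategy. Games do obey further restrictions, as shown in \cite{Ech03}.

\begin{ft}[Echenique]\label{ft:ech}
If there are two players, $d_1=d_2=1$ and $S=S_1\times S_2$, then the equilibria of a supermodular game form a sublattice of $S$.
\end{ft}

Our first result identifies all the restrictions in two classes of games. Suppose that the points of a set $E\subset S$ are to be equilibria. This forces certain strategies to be best responses. Roughly, a profile is a \emph{floor} if each of its coordinates is held up by forced responses below it or by the constraint. A \emph{ceiling} is defined dually. We call $E$ \emph{interpolating} if a point of $E$ lies between each floor and each ceiling above that floor (Definition \ref{df:interp}). The condition involves only $E$ and $S$, and for finite games it can be tested in time polynomial in the size of $S$.

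\begin{mainA}[Theorem \ref{thm:structure}]
The set of equilibria of every supermodular game on $S$ is interpolating. If all strategies are scalar, then every interpolating subset of $S$ is the set of equilibria of such a game. If $N$ is finite and the dimensions are arbitrary, then $E$ is the set of equilibria of a supermodular game on $S$ with strictly increasing differences if and only if $E$ is interpolating and $x_{-i}<y_{-i}$ implies $x_i\le y_i$ for all $x,y\in E$ and $i\in N$.
\end{mainA}

For games in product form with unique best responses, the answer simplifies. The equilibrium sets are exactly the nonempty complete lattices in which $x_{-i}\le y_{-i}$ implies $x_i\le y_i$ (Corollary \ref{cor:product}). We have no characterization for general games with multidimensional strategies and weakly increasing differences. Example \ref{eg:vector} shows that interpolation is not sufficient there.

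Two related questions have been studied before. Echenique \cite{Ech04} asks when the profiles of a given game can be ordered so that complementarities appear, whereas our order is fixed. Revealed preference tests \cite{LQS25}, like \cite[Theorem 1]{GRR15}, ask whether given profiles can be \emph{among} the equilibria. The main difficulty in Main Result A is to exclude all the other profiles.

Our second result concerns size. Let $[k]=\{1,\dots,k\}$, and suppose that player $i\in[n]$ chooses in $[k]^{d_i}$. Put $D=\sum_id_i$ and $d=\max_id_i$. In a generic game all pure equilibria are strict. With unrestricted payoffs their maximal number is $k^{D-d}$ \cite{McL97}. Let $M(d_1,\dots,d_n;k)$ be the maximal number of strict equilibria of a supermodular game, and write $M_n(k)$ when all $d_i=1$. The number $M_n(k)$ was studied in \cite[Section 4]{GRR15}, where $\log_kM_n(k)$ is called the guessing number of the positive clique.

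\begin{ft}[Gadouleau--Richard--Riis]\label{ft:grr}
For fixed $n\ge4$ and $k\to\infty$, one has $k^{n-3-o(1)}\le M_n(k)\le k^{n-2+o(1)}$.
\end{ft}

We close this gap and treat all dimensions.

\begin{mainB}[Theorem \ref{thm:number}]
For fixed $n\ge2$ and $d_1,\dots,d_n$, the number $M(d_1,\dots,d_n;k)$ has exact order $k^{D-d}$ if $2d\ge D$, order $k^{n-3}$ if $d=1$ and $n\ge5$, and order $k^{D-d-1}$ in all other cases.
\end{mainB}

Thus complementarity divides the maximal number of strict equilibria by a factor of order $1$, $k$ or $k^2$.

Section \ref{sec:order} introduces interpolating sets. Section \ref{sec:game} relates payoffs to best responses. Main Result A is proved in Section \ref{sec:structure}. Main Result B is proved in Section \ref{sec:number}, together with an estimate for a growing number of players.

\section{Sublattices and interpolating sets}\label{sec:order}
We write $x<y$ if $x\le y$ and $x\ne y$. For sets, $A\le B$ means that $a\le b$ for all $a\in A$ and $b\in B$. A correspondence $Y$ from a poset to a lattice is \emph{increasing} if
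\[t\le t',\ y\in Y(t),\ y'\in Y(t')\quad\Longrightarrow\quad y\wedge y'\in Y(t),\ y\vee y'\in Y(t').\]
Its values are then sublattices. A compact sublattice of a product of real lines contains the coordinatewise supremum and infimum of each of its nonempty subsets, as these are limits of nets of finite joins and meets. We use this without further mention. See \cite[Section 2]{Yu24a} for a more general statement.

The following assumption is in force throughout the paper.

\begin{as}\label{as}
For every $i\in N$, the set $S_i$ is a compact sublattice of $\R^{d_i}$, where $d_i\ge1$. The set $S$ is a nonempty compact sublattice of $\prod_iS_i$ that projects onto every $S_i$.
\end{as}

Let $S_{-i}$ be the projection of $S$ to $\prod_{j\ne i}S_j$. For $t\in S_{-i}$, the section $S_i(t)=\{y:(y,t)\in S\}$ is a nonempty compact sublattice. Put $g_i(t)=\min S_i(t)$ and $h_i(t)=\max S_i(t)$.

\begin{lm}\label{lm:section}
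The maps $g_i$ and $h_i$ are increasing, and
\[S_i(t)=\{y\in S_i:g_i(t)\le y\le h_i(t)\}.\]
\end{lm}
\begin{proof}
If $t\le t'$, then $S$ contains the meet of $(g_i(t),t)$ and $(g_i(t'),t')$, which is $(g_i(t)\wedge g_i(t'),t)$. Hence $g_i(t)\le g_i(t')$. The case of $h_i$ is dual. Given $y\in S_i$ with $g_i(t)\le y\le h_i(t)$, choose $s$ with $(y,s)\in S$. Then
\[(y,t)=\big((y,s)\vee(g_i(t),t)\big)\wedge(h_i(t),t)\in S.\qedhere\]
\end{proof}

Fix a subset $E\subset S$. For $i\in N$ and $t\in S_{-i}$, put
\begin{align*}
\ell_i(t)&=\sup\big(\{g_i(t)\}\cup\{e_i:e\in E,\ e_{-i}\le t\}\big),\\
u_i(t)&=\inf\big(\{h_i(t)\}\cup\{e_i:e\in E,\ e_{-i}\ge t\}\big).
\end{align*}
By Lemma \ref{lm:section}, these maps are increasing, and their values at $t$ lie in $S_i(t)$. Set
\[K_i=\{t\in S_{-i}:u_i(t)\le\ell_i(t)\}.\]
For $e\in E$ one has $u_i(e_{-i})\le e_i\le\ell_i(e_{-i})$, so $e_{-i}\in K_i$.

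\begin{df}[Forced response]\label{df:forced}
Let $W_i:K_i\twoheadrightarrow S_i$ be the smallest increasing correspondence with compact values such that $e_i\in W_i(e_{-i})$ for all $e\in E$, and $u_i(t),\ell_i(t)\in W_i(t)$ for all $t\in K_i$. A profile $w$ is \emph{$i$-forced} if $w_{-i}\in K_i$ and $w_i\in W_i(w_{-i})$.
\end{df}

The smallest such correspondence exists. Indeed, the requirements are stable under intersection, and they are met by the order intervals from $u_i(t)$ to $\ell_i(t)$. In particular,
\begin{equation}\label{eq:band}
W_i(t)\subset\{y\in S_i:u_i(t)\le y\le\ell_i(t)\}\subset S_i(t).
\end{equation}

\begin{df}[Interpolating set]\label{df:interp}
For $x\in S$ and $i\in N$, put
\begin{align*}
\lo_i(x)&=\sup\big(\{g_i(x_{-i})\}\cup\{w_i:w\text{ is $i$-forced},\ w\le x\}\big),\\
\up_i(x)&=\inf\big(\{h_i(x_{-i})\}\cup\{w_i:w\text{ is $i$-forced},\ w\ge x\}\big).
\end{align*}
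We call $x$ a \emph{floor} if $\lo_i(x)=x_i$ for all $i$, and a \emph{ceiling} if $\up_i(x)=x_i$ for all $i$. The set $E$ is \emph{interpolating} if for every floor $a$ and every ceiling $c\ge a$, there is $e\in E$ with $a\le e\le c$.
\end{df}

The maps $\lo_i$ and $\up_i$ are increasing, and $\lo_i(x)\le x_i\le\up_i(x)$. Both inequalities are equalities when $x$ is $i$-forced. So every point of $E$ is both a floor and a ceiling.

\begin{lm}\label{lm:floor}\hfill
\begin{enumerate}
\item\label{it:gamma} For every $x\in S$, there are a greatest floor below $x$ and a least ceiling $\gamma(x)$ above $x$.
\item\label{it:ell} Every floor $a$ satisfies $a_i\le\ell_i(a_{-i})$, and every ceiling $c$ satisfies $c_i\ge u_i(c_{-i})$.
\item\label{it:cl} If $E$ is interpolating, then $\gamma(a)\in E$ for every floor $a$, and $E$ is a nonempty complete lattice.
\end{enumerate}
\end{lm}
\begin{proof}
(\ref{it:gamma}) The point $\min S$ is a floor. As the $\lo_i$ are increasing, a supremum of floors is a floor. The dual statements hold for ceilings.

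(\ref{it:ell}) If $w\le a$ is $i$-forced, then $w_i\le\ell_i(w_{-i})\le\ell_i(a_{-i})$ by \eqref{eq:band}. Also $g_i\le\ell_i$. The second assertion is dual.

(\ref{it:cl}) Some $e\in E$ satisfies $a\le e\le\gamma(a)$. Since $e$ is a ceiling, $e=\gamma(a)$. For any $A\subset E$, possibly empty, $a=\sup(A\cup\{\min S\})$ is a floor. Then $\gamma(a)$ is the least upper bound of $A$ in $E$.
\end{proof}

\begin{eg}
Take two players and $S=[3]^2$. The set
\[E=\{(1,1),(2,1),(1,2),(3,3)\}\]
is a lattice. For both players $u_i(2)=1$ and $\ell_i(2)=2$, so $(2,2)$ is forced for both. It is therefore a floor and a ceiling, and $E$ is not interpolating.
\end{eg}

\begin{rk}
When $N$ and $S$ are finite, the graph of $W_i$ is a subset of $S$ obtained by repeatedly adding the required meets and joins. Hence Definition \ref{df:interp} can be checked in time polynomial in the length of the list of points of $S$.
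\end{rk}

\section{Supermodular games}\label{sec:game}
\begin{df}\label{df:game}
A \emph{supermodular game on $S$} is a family of functions $f_i:S_i\times S_{-i}\to\R$, $i\in N$, such that
\begin{itemize}
\item for every $t$, the function $f_i(\cdot,t)$ is upper semicontinuous, and it is supermodular:
\[f_i(y,t)+f_i(y',t)\le f_i(y\wedge y',t)+f_i(y\vee y',t);\]
\item for all $y<y'$ and $t<t'$, one has
\[f_i(y',t)-f_i(y,t)\le f_i(y',t')-f_i(y,t').\]
\end{itemize}
The game is \emph{strictly supermodular} if the last inequality is always strict. The \emph{best response} of player $i$ is $Y_i(t)=\argmax_{y\in S_i(t)}f_i(y,t)$. A profile $x\in S$ is an \emph{equilibrium} if $x_i\in Y_i(x_{-i})$ for all $i$. It is a \emph{strict equilibrium} if $Y_i(x_{-i})=\{x_i\}$ for all $i$.
\end{df}

\begin{ft}[Topkis, {\cite[Section 2.8]{Top98}}]\label{ft:topkis}
In a supermodular game, each $Y_i$ is increasing with nonempty compact values. If the game is strictly supermodular, then $Y_i(t)\le Y_i(t')$ whenever $t<t'$.
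\end{ft}

\begin{rk}
The monotonicity comes from the following inequalities, valid for $t\le t'$, $y\in Y_i(t)$ and $y'\in Y_i(t')$:
\[0\le f_i(y,t)-f_i(y\wedge y',t)\le f_i(y\vee y',t)-f_i(y',t)\le f_i(y\vee y',t')-f_i(y',t')\le0.\]
In \cite{Yu24a}, payoffs are given only on $S$. For scalar strategies this makes no difference to our results. The only case to consider is then $y>y'$, and all the profiles displayed are feasible.
\end{rk}

We need the converse of Fact \ref{ft:topkis}.

\begin{lm}\label{lm:payoff}
For each $i\in N$, let $Y_i:S_{-i}\twoheadrightarrow S_i$ be increasing, with nonempty compact values $Y_i(t)\subset S_i(t)$. Then the $Y_i$ are the best responses of a supermodular game on $S$. If $N$ is finite and $Y_i(t)\le Y_i(t')$ whenever $t<t'$, then the game can be taken strictly supermodular.
\end{lm}
\begin{proof}
For $y\in\R^{d_i}$, put $\delta(y,t)=\min_{z\in Y_i(t)}\|y-z\|_1$. One checks coordinate by coordinate that
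\[\|y\wedge y'-z\wedge z'\|_1+\|y\vee y'-z\vee z'\|_1\le\|y-z\|_1+\|y'-z'\|_1.\]
As $Y_i$ is increasing, for $t\le t'$ this gives
\[\delta(y\wedge y',t)+\delta(y\vee y',t')\le\delta(y,t)+\delta(y',t').\]
The cases $t=t'$ and $y\ge y'$ yield the two inequalities of Definition \ref{df:game} for $f_i=-\delta$. This function is continuous in $y$, and its set of maximizers is $Y_i(t)$.

For the second assertion, choose a strictly increasing $\theta:S_{-i}\to(0,1)$, for instance a function of the sum of the coordinates. Let $p(t)=\min Y_i(t)$ and $q(t)=\max Y_i(t)$, and put
\[f_i(y,t)=-\delta(y,t)-\sum_{r=1}^{d_i}\Big(\theta(t)\big(p_r(t)-y_r\big)^++\big(1-\theta(t)\big)\big(y_r-q_r(t)\big)^+\Big).\]
The sum is separable, nonnegative and zero on $Y_i(t)$. So it affects neither supermodularity in $y$ nor the maximizers.

As a function of $y_r\in\R$, the payoff is Lipschitz. Its slope is $1+\theta(t)$ below $p_r(t)$, is $\theta(t)-2$ above $q_r(t)$, and lies in $[-1,1]$ almost everywhere in between. Let $t<t'$, so that $q_r(t)\le p_r(t')$. Below $p_r(t')$, the slope at $t'$ is $1+\theta(t')$, which exceeds every slope at $t$. Above $p_r(t')$, the slope at $t$ is $\theta(t)-2$, which is less than every slope at $t'$. Thus $f_i(\cdot,t')-f_i(\cdot,t)$ is strictly increasing in each coordinate.
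\end{proof}

\section{Structure of the set of equilibria}\label{sec:structure}
Here is the full form of Main Result A.

\begin{thm}\label{thm:structure}
Under Assumption \ref{as}, let $E\subset S$.
\begin{enumerate}
\item\label{it:nec} If $E$ is the set of equilibria of a supermodular game on $S$, then $E$ is interpolating.
\item\label{it:scalar} If $d_i=1$ for all $i\in N$, then the converse holds.
\item\label{it:strict} Suppose that $N$ is finite. Then $E$ is the set of equilibria of a strictly supermodular game on $S$ if and only if $E$ is interpolating and
\begin{equation}\label{eq:strict}
x_{-i}<y_{-i}\ \Longrightarrow\ x_i\le y_i\qquad(x,y\in E,\ i\in N).
\end{equation}
\end{enumerate}
\end{thm}

The proof rests on two lemmas.

\begin{lm}\label{lm:nec}
Suppose that all points of $E$ are equilibria of a supermodular game on $S$. Then for every floor $a$ and every ceiling $c\ge a$, the game has an equilibrium $x$ with $a\le x\le c$.
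\end{lm}
\begin{proof}
Put $m_i(t)=\min Y_i(t)$. By Fact \ref{ft:topkis}, the map $m_i$ is increasing, and $g_i\le m_i\le h_i$. Moreover, every $w\in S$ with $w_i\in Y_i(w_{-i})$ satisfies
\begin{equation}\label{eq:transport}
\begin{aligned}
w_{-i}\le t\ &\Longrightarrow\ w_i\vee m_i(t)\in Y_i(t),\\
w_{-i}\ge t\ &\Longrightarrow\ m_i(t)\le w_i.
\end{aligned}
\end{equation}
Apply this to the points of $E$. Since $Y_i(t)$ is a compact sublattice, we get $\ell_i(t)\vee m_i(t)\in Y_i(t)$ and $m_i(t)\le u_i(t)$. For $t\in K_i$ it follows that $\ell_i(t)\in Y_i(t)$. Dually, $u_i(t)\in Y_i(t)$. By minimality, $W_i(t)\subset Y_i(t)$ on $K_i$. So \eqref{eq:transport} holds for all $i$-forced $w$.

For $t\in S_{-i}$ with $a_{-i}\le t\le c_{-i}$, put $b_i(t)=a_i\vee m_i(t)$. The first line of \eqref{eq:transport}, applied to the $i$-forced $w\le a$, and the equality $a_i=\lo_i(a)$ give $b_i(t)\in Y_i(t)$. The second line, applied to the $i$-forced $w\ge c$, gives $m_i(t)\le\up_i(c)=c_i$. Thus $b_i$ is an increasing selection of $Y_i$ with $a_i\le b_i\le c_i$.

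The set
\[X=\{x\in S:a\le x\le c,\ x_i\le b_i(x_{-i})\text{ for all }i\}\]
contains $a$. By monotonicity of the $b_i$, it contains $x^*=\sup X$. For each $i$, the profile $(b_i(x^*_{-i}),x^*_{-i})$ is feasible and lies between $x^*$ and $c$. By monotonicity again, it belongs to $X$. Hence it equals $x^*$, and $x^*$ is an equilibrium.
\end{proof}

For the converse, we let each player whose response is not forced aim at the least point of $E$ above the floors that the opponents have already reached.

\begin{lm}\label{lm:suff}
Suppose that $E$ is interpolating, and that $\ell_i(t)$ and $u_i(t)$ are comparable for all $i\in N$ and $t\in S_{-i}$. Then there are increasing correspondences $Y_i$ on $S_{-i}$, with nonempty compact values $Y_i(t)\subset S_i(t)$, such that
\begin{equation}\label{eq:E}
E=\{x\in S:x_i\in Y_i(x_{-i})\text{ for all }i\}.
\end{equation}
Moreover, $Y_i$ equals $W_i$ on $K_i$ and is single-valued elsewhere, and $Y_i(t)\le Y_i(t')$ whenever $t\le t'$ are not both in $K_i$.
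\end{lm}
\begin{proof}
For $t\in S_{-i}$, put
\begin{align*}
\sigma_i(t)&=\sup\{\gamma(a)_i:a\text{ is a floor},\ a_{-i}\le t\},\\
\beta_i(t)&=\ell_i(t)\vee\big(u_i(t)\wedge\sigma_i(t)\big).
\end{align*}
The supremum is over a nonempty set, since $\min S$ is a floor. Both maps are increasing. Define $Y_i(t)=W_i(t)$ for $t\in K_i$, and $Y_i(t)=\{\beta_i(t)\}$ otherwise. For $t\notin K_i$, comparability gives
\begin{equation}\label{eq:free}
\ell_i(t)\le\beta_i(t)\le u_i(t),
\end{equation}
so $\beta_i(t)\in S_i(t)$ by Lemma \ref{lm:section}.

Let $t\le t'$, $y\in Y_i(t)$ and $y'\in Y_i(t')$. If neither $t$ nor $t'$ is in $K_i$, then $y\le y'$. If only $t$ is, then $y\le\ell_i(t)\le\ell_i(t')\le y'$ by \eqref{eq:band} and \eqref{eq:free}. If only $t'$ is, then $y\le u_i(t)\le u_i(t')\le y'$. As $W_i$ is increasing, so is $Y_i$.

The set $E$ is contained in the right side of \eqref{eq:E} by Definition \ref{df:forced}. Conversely, let $x$ belong to the right side. Let $a^*$ be the greatest floor below $x$, and put $e=\gamma(a^*)$. By Lemma \ref{lm:floor} (\ref{it:cl}), one has $e\in E$. We show that $x=e$.

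Call $i$ \emph{free} if $x_{-i}\notin K_i$. If $i$ is not free, then $x$ is $i$-forced, so
\begin{equation}\label{eq:notfree}
\lo_i(x)=x_i=\up_i(x).
\end{equation}
Let $i$ be free. By Lemma \ref{lm:floor} (\ref{it:ell}) and \eqref{eq:free}, a floor $a$ with $a_{-i}\le x_{-i}$ satisfies $a_i\le\ell_i(x_{-i})\le x_i$. So $a\le x$, and hence $a\le a^*$. Therefore $\sigma_i(x_{-i})=e_i$, and
\begin{equation}\label{eq:xi}
x_i=\ell_i(x_{-i})\vee\big(u_i(x_{-i})\wedge e_i\big).
\end{equation}
By \eqref{eq:free} again, every $e'\in E$ with $e'_{-i}\le x_{-i}$ satisfies $e'\le x$, and every $e'\in E$ with $e'_{-i}\ge x_{-i}$ satisfies $e'\ge x$. Such points are $i$-forced, so
\begin{equation}\label{eq:psi}
\lo_i(x)\ge\ell_i(x_{-i}),\qquad\up_i(x)\le u_i(x_{-i}).
\end{equation}

We claim that $x\wedge e$ is a ceiling. Indeed, for every $i$,
\[\up_i(x\wedge e)\le\up_i(x)\wedge\up_i(e)=\up_i(x)\wedge e_i\le x_i\wedge e_i.\]
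The last step uses \eqref{eq:notfree} if $i$ is not free, and \eqref{eq:psi} with \eqref{eq:xi} if $i$ is free. This ceiling lies above $a^*$. As $e$ is the least such ceiling, we obtain $e\le x$.

It follows that $\lo_i(x)\ge\lo_i(e)=e_i$. For free $i$, \eqref{eq:psi} and \eqref{eq:xi} now give
\[\lo_i(x)\ge\ell_i(x_{-i})\vee e_i\ge x_i.\]
Together with \eqref{eq:notfree}, this shows that $x$ is a floor. Hence $x=a^*\le e\le x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Point (\ref{it:nec}) follows from Lemma \ref{lm:nec}. Real numbers are always comparable, so Point (\ref{it:scalar}) follows from Lemmas \ref{lm:suff} and \ref{lm:payoff}.

In Point (\ref{it:strict}), necessity follows from Point (\ref{it:nec}) and Fact \ref{ft:topkis}. Conversely, let $E$ be interpolating and satisfy \eqref{eq:strict}. For $t\le t'$, one always has $g_i(t)\le u_i(t')$ and $\ell_i(t)\le h_i(t')$. So \eqref{eq:strict} gives
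\begin{equation}\label{eq:lu}
\ell_i(t)\le u_i(t'),
\end{equation}
except possibly when $t=t'=e_{-i}$ for some $e\in E$. In that case $t\in K_i$. Hence $\ell_i(t)$ and $u_i(t)$ are always comparable, and Lemma \ref{lm:suff} applies. If $t<t'$ both lie in $K_i$, then $Y_i(t)\le Y_i(t')$ by \eqref{eq:band} and \eqref{eq:lu}. For the other pairs $t<t'$, this is part of Lemma \ref{lm:suff}. The second assertion of Lemma \ref{lm:payoff} provides the game.
\end{proof}

Call a set $X$ of profiles \emph{rigid} if $x_{-i}\le y_{-i}$ implies $x_i\le y_i$ for all $x,y\in X$ and $i\in N$. The strict equilibria of a supermodular game form a rigid set, because $x_{-i}\le y_{-i}$ gives $x_i\wedge y_i\in Y_i(x_{-i})=\{x_i\}$.

\begin{cor}\label{cor:product}
Let $S=\prod_iS_i$ and $E\subset S$.
\begin{enumerate}
\item\label{it:unique} The set $E$ is the set of equilibria of a supermodular game on $S$ with single-valued best responses if and only if it is rigid and is a nonempty complete lattice.
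\item\label{it:binary} If $S=\{0,1\}^N$, then $E$ is the set of equilibria of a supermodular game on $S$ if and only if it is a nonempty complete lattice.
\end{enumerate}
\end{cor}
\begin{proof}
Necessity follows from Theorem \ref{thm:structure} (\ref{it:nec}), Lemma \ref{lm:floor} (\ref{it:cl}) and the observation above. For sufficiency, note that $g_i=\min S_i$ and $h_i=\max S_i$. In case (\ref{it:unique}), rigidity gives $\ell_i\le u_i$ everywhere, so $W_i(t)=\{\ell_i(t)\}=\{u_i(t)\}$ on $K_i$.

In both cases, an $i$-forced profile $w$ therefore has $w_i=\min S_i$ or $w_i=\ell_i(w_{-i})$. In the latter event, every $e\in E$ with $e_{-i}\le w_{-i}$ lies below $w$. Hence each floor $a$ is the supremum in $S$ of $\min S$ and the points of $E$ below $a$. Dually, each ceiling $c$ is the infimum of $\max S$ and the points of $E$ above $c$. If $a\le c$, then $\sup_E\{e\in E:e\le a\}$ lies between $a$ and $c$. So $E$ is interpolating, and Lemmas \ref{lm:suff} and \ref{lm:payoff} give the required game.
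\end{proof}

The next example shows that Theorem \ref{thm:structure} (\ref{it:scalar}) fails in dimension two.

\begin{eg}\label{eg:vector}
Take three players with $S_i=\{0,1\}^2$, and let $S=\prod_iS_i$. Write profiles as subsets of $[6]$, where player $i$ controls the elements $2i-1$ and $2i$. Let
\[E=\{\emptyset,\ 3,\ 16,\ 2356,\ 12346,\ 123456\}.\]
By Lemma \ref{lm:floor} (\ref{it:ell}), the elements of a floor obey the implications
\[1\Rightarrow6,\quad2\Rightarrow346\text{ or }356,\quad4\Rightarrow126,\quad5\Rightarrow23,\quad6\Rightarrow1\text{ or }23.\]
So a floor outside $E$ can only be $136$ or $12356$. By the same lemma, a ceiling containing $136$ contains $u_1(36)=2$, and then $u_2(126)=34$. Such a ceiling belongs to $E$. Thus $E$ is interpolating.

Suppose that all points of $E$ are equilibria of a supermodular game. As the $Y_i$ are increasing, we have
\begin{align*}
3\in Y_2(\emptyset),\ \emptyset\in Y_2(16)&\ \Longrightarrow\ 3\in Y_2(16),\\
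6\in Y_3(1),\ 6\in Y_3(1234)&\ \Longrightarrow\ 6\in Y_3(13),\\
3\in Y_2(\emptyset),\ 3\in Y_2(256)&\ \Longrightarrow\ 3\in Y_2(26),\\
56\in Y_3(23),\ 6\in Y_3(1234)&\ \Longrightarrow\ 6\in Y_3(23).
\end{align*}
So players $2$ and $3$ play best responses at both $136$ and $236$. Take $y\in Y_1(36)$. Since $1\in Y_1(6)$ and $2\in Y_1(356)$, both $y\cup\{1\}$ and $y\cap\{2\}$ belong to $Y_1(36)$. Either the first is $\{1\}$ or the second is $\{2\}$. Hence $136$ or $236$ is an equilibrium outside $E$.
\end{eg}

\section{Number of equilibria}\label{sec:number}
Let $N=[n]$ with $n\ge2$, let $k\ge2$, and recall that $D=\sum_id_i$ and $d=\max_id_i$. Define $M(d_1,\dots,d_n;k)$ as the maximal number of strict equilibria of a supermodular game with $S\subset\prod_i[k]^{d_i}$.

This number is the maximal size of a rigid subset of $\prod_i[k]^{d_i}$. Indeed, strict equilibria form a rigid set. Conversely, let $E$ be rigid and let $S$ be the whole product. Lemma \ref{lm:payoff}, applied to $Y_i=\{\ell_i\}$, makes every point of $E$ a strict equilibrium. For $d=1$, this reduction is in \cite[Theorem 1 and Lemma 3]{GRR15}. It shows in particular that shared constraints do not raise the maximum.

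\begin{thm}\label{thm:number}
Fix $n\ge2$ and $d_1,\dots,d_n$. As $k\to\infty$,
\[M(d_1,\dots,d_n;k)=\begin{cases}
k^{D-d}&\text{if }2d\ge D,\\
\Theta(k^{n-3})&\text{if }d=1\text{ and }n\ge5,\\
\Theta(k^{D-d-1})&\text{otherwise.}
\end{cases}\]
Moreover, $M_n(k)\le40\,k^{n-3}$ for all $n\ge5$ and $k\ge2$.
\end{thm}

We prove two upper bounds and one lower bound. The first upper bound uses the multidimensional Marcus--Tardos theorem, in the grid form stated after \cite[Theorem 3.1]{KM07}.

\begin{ft}[Klazar--Marcus]\label{ft:km}
For all positive integers $m$ and $q$, there is a constant $C$ with the following property. If $X\subset[k]^m$ and $|X|>Ck^{m-1}$, then each of the $m$ factors can be split into $q$ consecutive intervals so that $X$ meets all the $q^m$ resulting boxes.
\end{ft}

For a finite directed graph, let $\nu$ be the maximal number of vertex-disjoint directed cycles. Let $\tau$ be the minimal size of a set of vertices meeting all directed cycles. The passage from a pattern of points to disjoint cycles in the next proof follows the Boolean argument of Aracena, Richard and Salinas \cite[Lemmas 2 and 4]{ARS17}.

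\begin{lm}\label{lm:graph}
Consider a directed graph on a finite set $V$ with $\nu<\tau$. Let $X\subset[k]^V$. Suppose that whenever $x,y\in X$ and $x_v>y_v$, some in-neighbor $w$ of $v$ has $x_w>y_w$. Then $|X|\le Ck^{\tau-1}$, where $C$ depends only on $\tau$.
\end{lm}
\begin{proof}
Let $I$ be a set of $\tau$ vertices meeting all cycles. For $x,y\in X$, the set $\{v:x_v>y_v\}$ is empty or contains a cycle. Hence $x_I\le y_I$ implies $x\le y$. In particular, $X$ projects injectively to $[k]^I$.

Let $C$ be the constant of Fact \ref{ft:km} for $m=\tau$ and $q=4$, and suppose that $|X|>Ck^{\tau-1}$. Apply the fact to the projection, numbering the intervals increasingly. For $j\in I$, choose $x^j\in X$ with coordinate $j$ in interval $3$ and all other coordinates of $I$ in interval $1$. Choose $y^j\in X$ with coordinate $j$ in interval $2$ and all other coordinates of $I$ in interval $4$. Then $x^j\le y^l$ for $j\ne l$.

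The set $V_j=\{v:x^j_v>y^j_v\}$ contains $j$, so it contains a cycle. A vertex $v\in V_j\cap V_l$ with $j\ne l$ would give
\[x^j_v>y^j_v\ge x^l_v>y^l_v\ge x^j_v.\]
So there are $\tau$ disjoint cycles, a contradiction.
\end{proof}

For scalar strategies we save a second factor $k$. Let $X\subset[k]^n$ be rigid, and put $P(x,y)=\{i:x_i<y_i\}$. Rigidity means that $P(x,y)$ is never a singleton for $x,y\in X$. Consequently:
\begin{enumerate}
\item[(a)] two points of $X$ that differ in at most three coordinates are comparable;
\item[(b)] if $x,y\in X$ are incomparable and differ in at most four coordinates, then $|P(x,y)|=|P(y,x)|=2$.
\end{enumerate}
For a three-element set $T\subset[n]$, a \emph{$T$-fiber} is a maximal set of points of $X$ that agree outside $T$. There are at most $k^{n-3}$ such fibers, and each is a chain by (a).

\begin{lm}\label{lm:parity}
Let $|T|=3$ and $q\in[n]\setminus T$. For $j\in T$, put $T_j=(T\setminus\{j\})\cup\{q\}$. Let $x<y$ be consecutive points of a $T$-fiber. Suppose that for every $j\in T$, the point $x$ is not the top of its $T_j$-fiber, and $y$ is not the bottom of its $T_j$-fiber. Then $|P(x,y)|=2$.
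\end{lm}
\begin{proof}
Otherwise $P(x,y)=T$. For $j\in T$, choose $a^j>x$ in the $T_j$-fiber of $x$, and $b^j<y$ in the $T_j$-fiber of $y$. All these points agree outside $T\cup\{q\}$. The sets $A_j=P(a^j,y)$ and $B_j=P(x,b^j)$ contain $j$ and are contained in $T$.

If $a^j\le y$, then $a^j$ lies strictly between $x$ and $y$ in their $T$-fiber, which is excluded. So $a^j$ and $y$ are incomparable, and $|A_j|=2$ by (b). Likewise $|B_j|=2$.

Let $j\in B_l$. Then $a^j_j=x_j<b^l_j$, so $P(a^j,b^l)$ is nonempty and has at least two elements. Since $x\le a^j$ and $b^l\le y$, it is contained in $A_j\cap B_l$. Thus $A_j=B_l$. The case $l=j$ gives $A_j=B_j$. Therefore $j\in B_l$ implies $B_j=B_l$. The distinct sets $B_l$ then partition the three-element set $T$ into pairs, which is impossible.
\end{proof}

\begin{lm}\label{lm:forty}
If $n\ge5$, then every rigid $X\subset[k]^n$ has at most $40\,k^{n-3}$ points.
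\end{lm}
\begin{proof}
For each of the ten triples $T\subset[5]$, fix $q\in[5]\setminus T$ and form the triples $T_j$. At most $10k^{n-3}$ points are the top of their $T$-fiber for some $T\subset[5]$. For a given $T$, taking the successor in the $T$-fiber is an injective operation. So at most $30k^{n-3}$ points have, for some $T\subset[5]$ and $j\in T$, a successor in their $T$-fiber that is the bottom of its $T_j$-fiber.

Suppose that some $x\in X$ is of neither kind. Let $y^T$ be its successor in its $T$-fiber. By Lemma \ref{lm:parity}, the set $P(x,y^T)$ is a pair contained in $T$. If two distinct such pairs intersect, then the two corresponding successors are incomparable and differ in at most three coordinates, contrary to (a).

So the distinct pairs are disjoint, and there are at most two of them. Delete one element of each from $[5]$. What remains includes a triple $T$ containing none of the pairs. This contradicts $P(x,y^T)\subset T$.
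\end{proof}

The lower bound comes from a linear construction. For $d=1$, its exponent is the one in Fact \ref{ft:grr}.

\begin{lm}\label{lm:lower}
Let $m=\max\{d,2\}$. Then $\prod_i[k]^{d_i}$ contains a rigid set of size $\Omega(k^{D-m-1})$.
\end{lm}
\begin{proof}
Put $c_i=3i$, and let $\varepsilon_3,\dots,\varepsilon_m$ be the standard basis of $\Z^{m-2}$. Define vectors in $\Z^3\times\Z^{m-2}$ by
\begin{gather*}
v_{i,1}=(1,c_i,c_i^2,0),\qquad v_{i,2}=(1,c_i+1,c_i^2+2c_i,0),\\
v_{i,r}=(1,c_i,c_i^2,\varepsilon_r)\quad(3\le r\le m).
\end{gather*}
For fixed $i$, they are linearly independent. Let $\lambda_i(z)=c_i^2z_1-2c_iz_2+z_3$. With $\Delta=c_j-c_i$, the number $\lambda_i(v_{j,r})$ is $\Delta^2$ or $\Delta(\Delta+2)$. So it vanishes for $j=i$ and is positive for $j\ne i$.

The map $\Phi(x)=\sum_i\sum_{r\le d_i}x_{i,r}v_{i,r}$ takes $O(k^{m+1})$ values on $\prod_i[k]^{d_i}$. One of its level sets therefore has $\Omega(k^{D-m-1})$ points. Suppose that $\Phi(x)=\Phi(y)$ and $x_{-i}\le y_{-i}$. Applying $\lambda_i$ gives $x_{-i}=y_{-i}$, and then linear independence gives $x_i=y_i$. So the level set is rigid.
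\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
We may assume $d_1=d$. A point $x$ of a rigid set is determined by $x_{-1}$, so $M\le k^{D-d}$. If $2d\ge D$, let $x_1$ be a copy of $x_{-1}$ padded with ones. The $k^{D-d}$ profiles obtained in this way form a rigid set.

Let $2d<D$. Take the $D$ coordinates as vertices, and join two of them in both directions when they belong to different players. A rigid set satisfies the in-neighbor condition of Lemma \ref{lm:graph}. A set of vertices contains no cycle exactly when it belongs to one player. Hence $\tau=D-d>D/2\ge\nu$, and $M=O(k^{D-d-1})$.

For $d\ge2$, Lemma \ref{lm:lower} gives the matching lower bound. For $d=1$ and $n=3,4$, it is given by the rigid sets $\{(a,a,a):a\in[k]\}$ and $\{(a,a,b,b):a,b\in[k]\}$. The case $d=1$, $n\ge5$ follows from Lemmas \ref{lm:forty} and \ref{lm:lower}.
\end{proof}

\begin{rk}
Lemma \ref{lm:graph} also applies to games on a loopless directed graph, where $S=[k]^V$ and each payoff depends only on the actions of the player and of the player's in-neighbors. If $\nu=\tau$, then the maximal number of strict equilibria of such a supermodular game is $k^\tau$. It is attained when the players on $\tau$ disjoint cycles copy their predecessors and the others play $1$. If $\nu<\tau$, then it is $O(k^{\tau-1})$.
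\end{rk}

The exceptional cases $n\le4$ are reflected in the order structure. The \emph{dimension} of a poset is the least number of chains in whose product it embeds.

\begin{cor}\label{cor:shape}
Consider finite supermodular games with scalar strategies and single-valued best responses. With at most three players, the equilibria form a chain. With four players, the lattices that occur as equilibrium sets are, up to isomorphism, exactly the finite lattices of dimension at most two. Every finite lattice of dimension at most $m$, where $m\ge1$, occurs with $2m$ players.
\end{cor}
\begin{proof}
The first assertion is (a). For the last one, embed the lattice as a poset in some $[k]^m$ and repeat each coordinate twice. The image is rigid, so Corollary \ref{cor:product} (\ref{it:unique}) applies.

Let $n=4$. By (b), incomparable equilibria differ in every coordinate. Write $x\to y$ if $x$ and $y$ are incomparable and $x_1<y_1$. If $x\to y\to z$, then either $x\to z$ or $x<z$. In the latter case $P(z,y)\subset P(x,y)\setminus\{1\}$, contrary to (b). So the incomparability graph has a transitive orientation. By the theorem of Dushnik and Miller \cite{DM41}, this is equivalent to dimension at most two.
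\end{proof}

Finally, we let the number of players grow. The upper bound is deduced from the binary case, which was settled by Leader and Long \cite{LL14}. The lower bound adapts the sphere construction of Behrend \cite{Beh46}.

\begin{thm}\label{thm:many}
For fixed $k\ge2$ and $n\to\infty$, one has $M_n(k)=k^n\,n^{-3/2+o(1)}$.
\end{thm}
\begin{proof}
By \cite{LL14}, a family of subsets of $[n]$ with no two members $A,B$ satisfying $|A\setminus B|=1$ has size at most $\frac{2+o(1)}{n}\binom{n}{\lfloor n/2\rfloor}$. So a rigid set has density $O(n^{-3/2})$ in every product of $n$ two-element subsets of $[k]$. Averaging over these products gives the upper bound.

For the lower bound, put $m=\lceil\sqrt{\log n}\,\rceil+2$ and $L=\lceil(mn)^{1/(m-2)}\rceil$. The squared Euclidean norm takes at most $mL^2$ values on $[L]^m$. So $[L]^m$ contains $n$ distinct points $p_1,\dots,p_n$ of equal norm. By Chebyshev's inequality, some level set of $\sum_ix_i$ on $[k]^n$ has $\Omega(k^n/\sqrt n)$ points. Split it according to $\sum_ix_ip_i$ modulo $kL$. There are at most $(kL)^m=n^{1+o(1)}$ classes, so it suffices to show that each class is rigid.

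Let $x,y$ lie in one class with $x_{-i}\le y_{-i}$, and put $z=y-x$. Then $\sum_{j\ne i}z_j=-z_i<k$. The entries of $\sum_{j\ne i}z_j(p_j-p_i)$ are divisible by $kL$ and smaller than $kL$ in absolute value. So this vector is zero. Since $\langle p_i,p_j-p_i\rangle<0$ and $z_j\ge0$ for $j\ne i$, we get $z=0$.
\end{proof}

\end{document}
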